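# The Price of Anytime-valid Discovery with a Known Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-ended discovery systems certify data-dependent hypotheses against a version space. This protects against every hypothesis generator, at a cost that grows with the state space. An autonomous laboratory, however, knows its own generator. We determine what this knowledge is worth, in the worst case over generators, when proposals are answered from the existing record and validity must hold at all times.

Consider a finite model with bounded likelihood ratios and any experiment policy that eventually identifies the state. We show that deciding *one* hypothesis proposed at a stopping time is as hard as deciding *all* hypotheses, up to a constant factor in the error probability.

For a stream of $d$-dimensional Gaussian measurements we find the exact price as $d\to\infty$. Take linear estimands of fixed dimension $s$, an error level below $1/(s+1)$, subexponentially many proposals, and a horizon between $2d^8$ and $e^{o(d)}$. Knowing the generator then multiplies the optimal squared confidence radius by exactly $s/(s+1)$, so scalar claims need half as many experiments. We also find the exact constant for exponentially many scalar proposals.

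## 1 Introduction

Language models can propose hypotheses after reading every measurement collected so far. Yang et al. (2026) certify such proposals without collecting new data. They maintain a *version space* of states that the evidence has not excluded, and certify any hypothesis that contains it. The guarantee holds at all times and for every generator. Its cost is the complexity of the whole model: their recovery bound contains a term of at least $\log|\Theta|$, however easy each hypothesis is to test alone.

Is this cost necessary? There is good reason to doubt it. A guarantee for every generator must cover one that has the true state written into its code. A real generator is a known program that sees nature only through the record, and we can run it on simulated worlds. Moreover, selective inference often gains greatly from knowing the selection rule, and anytime validity is cheap for a fixed hypothesis. One might therefore expect a generator-aware method to replace the version space at far lower cost.

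Earlier results do not settle the question. Selective methods give no worst-case improvement for general selection rules. The lower bounds known to us use an analyst who knows the truth, adaptively chosen covariates, or a specially constructed model (§4.4).

**Contributions.** We first prove that the expectation is false. In every finite model with bounded likelihood ratios, provided the experiments eventually identify the state, one proposal at a stopping time costs as much as simultaneous inference (Theorem 1). With i.i.d. observations, estimating one proposed mean is as hard as estimating the entire state (Theorem 2).

We then solve the high-dimensional Gaussian problem exactly (Theorems 3–5). For fixed $s$, error level $\delta<1/(s+1)$ and horizons between $2d^8$ and $e^{o(d)}$, the optimal radius at round $t$ is $(\Gamma+o(1))\sqrt{d/t}$:

| Generator | Proposals per round | $\Gamma^2$ |
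|---|---|---|
| unknown | any number | $1$ |
| known | $e^{o(d)}$, of dimension $s$ | $s/(s+1)$ |
| known | $e^{\kappa d}$, scalar | $\frac12\big(1+\sqrt{1-e^{-2\kappa}}\big)$ |

The savings come from a new inequality for posterior samples under an arbitrary prior (Proposition 1). The lower bound in the second row needs only one proposal per round, and it covers data-dependent radii.

## 2 Setup and Background

### 2.1 Problem Setting

**Ground truth.** An unknown state $\theta^\star\in\Theta$ responds to an action $A_t$ with a measurement $M_t\sim\mathbb P_{\theta^\star}(\cdot\mid A_t)$. The record after $t$ rounds is $\mathcal D_t$.

**Generator.** In each round the generator makes at most $k$ proposals, possibly none. Each is a measurable function of the record, the earlier answers and an independent private seed.

**Verifier.** The verifier answers each proposal before the next experiment. It sees the record and the proposals, and it may randomize. It may depend on the generator's program, but it does not see the seed. We place no computational limit on either party.

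Section 3 uses the following condition.

**Assumption 1 (Noisy, identifying experiments).** $\Theta$ is finite, and $\mathbb P_\theta(\cdot\mid A)\le L\,\mathbb P_{\theta'}(\cdot\mid A)$ for all $\theta,\theta',A$. Actions follow a fixed, possibly adaptive, policy under which distinct states give mutually singular laws to the infinite record.

**Gaussian stream.** Section 4 instead takes $\Theta=\mathbb R^d$ and independent observations $X_t\sim N(\theta^\star,I_d)$, with running mean $\bar X_t$. A proposal is an $s\times d$ matrix $U$ with orthonormal rows. An answer is a closed ball $B\subset\mathbb R^s$, which certifies the hypothesis $\{\theta:U\theta\in B\}$. The verifier is *$\delta$-valid* if
$$\mathbb P_\theta(\text{some hypothesis certified at some round excludes }\theta)\le\delta\qquad\text{for all }\theta .$$

### 2.2 Background

**Probability.** For $Z\sim N(0,I_d)$,
$$\mathbb P\big(|Z|>\sqrt d+\sqrt{2x}\big)\le e^{-x},\qquad \mathbb P\big(|Z|^2\le(1-\varepsilon)d\big)\le e^{-\varepsilon^2d/4}.\tag{1}$$
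A nonnegative martingale of mean one ever reaches $b$ with probability at most $1/b$ (Ville, 1939).

**Geometry.** A subset of $\mathbb R^s$ of diameter $\Delta$ lies in a ball of radius $\Delta\sqrt{s/(2s+2)}$ (Jung, 1901). Conversely, no ball of that radius contains $s+1$ points whose pairwise distances all exceed $\Delta$. Indeed, for every center $z$,
$$\sum_i|y_i-z|^2\ge\frac1{s+1}\sum_{i<j}|y_i-y_j|^2>\frac s2\Delta^2.\tag{2}$$

## 3 One Hypothesis Costs as Much as All

Fix a language $\mathcal H$ of subsets of $\Theta$ and a burn-in time $N$. Let $e^{\rm all}_N$ be the minimax probability of misjudging at least one $H\in\mathcal H$ from $\mathcal D_N$.

Now let a deterministic generator propose a single $H\in\mathcal H$ at a stopping time $\tau\ge N$. The verifier fails if $\tau<\infty$ and its verdict on $H$ is wrong or withheld. Define
$$e^{\rm one}_N=\sup_{\text{generator}}\ \inf_{\text{verifier}}\ \max_\theta\ \mathbb P_\theta(\text{failure}).$$
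The order of the quantifiers lets the verifier be tailored to the generator.

**Theorem 1 (Selective equals simultaneous).** Under Assumption 1, for every $\mathcal H$ and $N$,
$$\frac{e_N^{\rm all}}{1+\sqrt L}\le e_N^{\rm one}\le e_N^{\rm all}.$$

*Proof.* A simultaneous procedure answers every generator, which gives the upper bound.

By the minimax theorem for finitely many states, some prior has simultaneous Bayes error $e_N^{\rm all}$. Let $\tau$ be the first $t\ge N$ at which some $H\in\mathcal H$ has posterior odds in $[L^{-1/2},L^{1/2}]$, and propose that $H$. Any verdict at $\tau$ fails with posterior probability at least $1/(1+\sqrt L)$.

It remains to show that $\mathbb P(\tau<\infty)\ge e_N^{\rm all}$. Judging every hypothesis by posterior majority at time $N$ errs with at least this probability. When it errs on $H$, whichever of $H,H^c$ contains $\theta^\star$ has odds at most $1$ at time $N$. These odds tend to infinity almost surely, and they grow by a factor of at most $L$ per round. They therefore visit $[L^{-1/2},L^{1/2}]$. ∎

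**Example.** Let $\Theta=\{0,1\}^D$, and let each experiment return a uniformly random parity of $\theta^\star$, flipped with probability $1/4$. A prespecified singleton can be decided in $O(\log(1/\delta))$ rounds. But $N<D$ binary outcomes identify a uniform state with probability at most $1/2$. Theorem 1 with $L=3$ then gives $e_N^{\rm one}>1/6$ for all $N<\log_2|\Theta|$.

**Quantitative claims.** Suppose the pairs $(A_t,M_t)$ are i.i.d. with law $P_\theta$. Let $P_0$ be one of these laws, put $f_\theta=dP_\theta/dP_0$, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. An *estimand* is a mean $\mathbb E_\theta q=\langle q,f_\theta\rangle$ with $\|q\|\le1$. Estimating $f_\theta$ in norm is the same as estimating all estimands at once.

**Theorem 2 (One estimand requires the whole state).** In this setting, under Assumption 1, suppose that every deterministic generator proposing one estimand at a stopping time $\tau\ge N$ has a verifier with half-width $r$ and error at most $1/(2+2\sqrt L)$. Then some estimator $\hat f$ based on $\lceil CL^2N\rceil$ rounds satisfies
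$$\mathbb P_\theta\big(\|\hat f-f_\theta\|\le160r+5N^{-1/2}\big)\ge0.99\qquad\text{for all }\theta,$$
where $C$ is an absolute constant.

The proof is in Appendix A. In these models, knowing the generator can therefore save only constant factors in the worst case. We next determine the constant for the Gaussian stream.

## 4 Generator-aware Certification

Set
$$\alpha_t=\frac{\delta}{4t(t+1)},\qquad R_t=\sqrt d+\sqrt{2\log(1/\alpha_t)}.$$
By (1), the balls $\{|\theta-\bar X_t|\le R_t/\sqrt t\}$ all contain $\theta^\star$ with probability at least $1-\delta$. Projecting them is the version-space rule, which in this model is the method of Scheffé (1953).

### 4.1 Geometry of the Posterior

The version space contains antipodal points. We show that, under any prior, two posterior samples near its boundary almost never subtend much more than a right angle at its center.

**Proposition 1 (Posterior samples are rarely obtuse).** Let $\vartheta$ have any law $\mu$ on $\mathbb R^d$, and let $X=\vartheta+Z$ with independent $Z\sim N(0,I_d)$. Let $\vartheta'$ be a conditionally independent draw from the posterior given $X$, and put $Z'=X-\vartheta'$. For each $c\in(0,1)$ there is a function $h>0$ with $\mathbb E\,h(X)=1$ such that, for all $R>0$,
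$$\mathbb E\left[\frac{\mathbf 1\{|Z|,|Z'|\le R,\ |Z-Z'|\ge R\sqrt{2(1+c)}\}}{h(X)}\right]\le(1-c^2)^{d/2}.$$

*Proof.* Write $\varphi_v$ for the $N(0,vI_d)$ density. Put $p=\mu*\varphi_1$, $q=p*\varphi_c$ and $h=(q*\varphi_c)/p$. Then $\mathbb E\,h(X)=1$.

For $u=(z+z')/\sqrt2$ and $w=(z-z')/\sqrt2$, consider the Mehler kernel
$$K(z,z')=\frac{\varphi_{1-c}(u)\,\varphi_{1+c}(w)}{\varphi_1(z)\,\varphi_1(z')}=(1-c^2)^{-d/2}\exp\left(\frac{c|w|^2}{2(1+c)}-\frac{c|u|^2}{2(1-c)}\right).$$
On the event in the statement, $|w|^2\ge(1+c)R^2$ and $|u|^2\le2R^2-|w|^2\le(1-c)R^2$. Hence $K\ge(1-c^2)^{-d/2}$ there. It suffices to prove $\mathbb E[K(Z,Z')/h(X)]\le1$.

With $z=x-\vartheta$ and $z'=x-\vartheta'$, only $u$ depends on $x$. Convolving in $x$ with $\varphi_c$ raises the variance of $u$ by $2c$, from $1-c$ to $1+c$. Thus
$$\int\varphi_1(z)\varphi_1(z')K(z,z')\,\varphi_c(y-x)\,dx=\varphi_{1+c}(y-\vartheta)\,\varphi_{1+c}(y-\vartheta').$$
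The law of $(X,\vartheta,\vartheta')$ is $\varphi_1(z)\varphi_1(z')p(x)^{-1}\,dx\,\mu(d\vartheta)\mu(d\vartheta')$. Let $Y$ be $X$ plus independent $N(0,cI_d)$ noise. Then
$$\mathbb E\left[K(Z,Z')\frac{p(X)}{q(Y)}\right]=\int\frac{q(y)^2}{q(y)}\,dy=1.$$
Finally, Jensen's inequality gives $\mathbb E[p(X)/q(Y)\mid X,\vartheta,\vartheta']\ge1/h(X)$. ∎

### 4.2 Trim and Enclose

Define
$$\eta_t=\frac{\alpha_t}{k(1+4R_t)^s},\qquad c_t=\sqrt{1-(\alpha_t^2\eta_t)^{2/d}},\qquad r_t=\frac1{\sqrt t}\left(R_t\sqrt{\frac{s(1+c_t)}{s+1}}+2\right).$$

> **Algorithm 1 (Trim and Enclose).** Input: a finitely supported prior, the record $\mathcal D_t$ and a proposal $U$.
>
> 1. Put $x=\sqrt t\,\bar X_t$. Let $\pi$ be the posterior of $\vartheta=\sqrt t\,\theta$, restricted without renormalization to $\{|\vartheta-x|\le R_t\}$.
> 2. Keep those $\vartheta$ in the support of $\pi$ that satisfy both
>    - (a) $\pi\{\vartheta':|\vartheta'-\vartheta|>R_t\sqrt{2(1+c_t)}\}\le\eta_t$;
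>    - (b) $\pi\{\vartheta':|U\vartheta'-U\vartheta|\le1\}>\eta_t$.
> 3. Let $z$ be the center of the smallest ball containing the images $U\vartheta$ of the kept points. If none is kept, let $z=Ux$.
> 4. Move $z$ by at most $1$ so that $z-Ux$ lies in a fixed finite $1$-net of the ball of radius $R_t$ in $\mathbb R^s$.
> 5. Return the ball with center $z/\sqrt t$ and radius $r_t$.

This rule has average error at most $\delta$ under its prior, whatever the prior is. Knowledge of the generator lets us convert these average guarantees into a guarantee at every state. For a finite state space and horizon, the conversion needs only simulated runs of the generator (Appendix B.3).

### 4.3 Theoretical Analysis

**Theorem 3 (Certification with a known generator).** For all $d\ge s\ge1$, $k\ge1$ and $\delta\in(0,1)$, every generator has a $\delta$-valid verifier whose answers at every round $t\ge1$ have radius $r_t$.

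For fixed $s,\delta$ and $\log(kt)=o(d)$, this radius is $(1+o(1))\sqrt{\frac s{s+1}\cdot\frac dt}$. One might hope to do better by giving short answers most of the time and widening them only in rare ambiguous rounds. The next theorem rules this out.

**Theorem 4 (Few answers can be short).** Fix $s\ge1$ and $\varepsilon\in(0,1)$. Call an answer at round $t$ *short* if its radius is at most $(1-\varepsilon)\sqrt{\frac s{s+1}\cdot\frac dt}$. For all large $d$ there is a deterministic generator with $k=1$, proposing only in rounds $d^8<t\le2d^8$, with the following property. If $\theta^\star\sim N(0,I_d/(\varepsilon d^8))$, then $\mathbb E[\#\text{proposals}]\ge d^4/(s+2)$, and every $\delta$-valid verifier satisfies
$$\mathbb E[\#\text{short answers}]\le(1+\varepsilon)(s+1)\,\delta\ \mathbb E[\#\text{proposals}].$$

For exponentially many proposals, define
$$\gamma(\kappa)=\sqrt{\frac{1+\sqrt{1-e^{-2\kappa}}}2}.$$

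**Theorem 5 (Many proposals, or an unknown generator).** Fix $\varepsilon\in(0,1)$, $\kappa>0$ and $s\ge1$. The following hold for all large $d$ and every round $t$.

1. There is a deterministic generator making at most $e^{\kappa d}$ scalar proposals, all at round $t$, against which every verifier with radii at most $(1-\varepsilon)\gamma(\kappa)\sqrt{d/t}$ has error at least $\frac12-\varepsilon$ at some state.
2. Every verifier with radii at most $(1-\varepsilon)\sqrt{d/t}$ has error at least $\frac12-\varepsilon$ at some state against some generator that makes one $s$-dimensional proposal at round $t$.

The proofs are in Appendices B–D. To combine them, take a horizon $T$ with $2d^8\le T=e^{o(d)}$. Let $\Gamma_d$ be the infimum of those $g$ for which every generator has a $\delta$-valid verifier with radii at most $g\sqrt{d/t}$ for all $t\le T$. Define $\Gamma_d^{\rm blind}$ in the same way, but with one verifier for all generators.

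**Corollary 1 (Exact price).** Fix $s$ and $0<\delta<1/(s+1)$, and let $d\to\infty$. Then $\Gamma_d^{\rm blind}\to1$. If $\log k=o(d)$, then $\Gamma_d\to\sqrt{s/(s+1)}$. If $s=1$ and $d^{-1}\log k\to\kappa\in(0,\infty)$, then $\Gamma_d\to\gamma(\kappa)$.

*Proof.* Uniformly in $t\le T$, we have $R_t/\sqrt d\to1$ and $c_t^2\to1-e^{-2\kappa}$, where $\kappa=0$ if $\log k=o(d)$. The version-space rule and Theorem 3 therefore give the upper bounds. When $(1+\varepsilon)(s+1)\delta<1$, Theorem 4 shows that the answers cannot all be short. The other two lower bounds follow from Theorem 5 and the continuity of $\gamma$. ∎

**Interpretation.** For scalar claims, a known generator allows a given precision to be reached with half the experiments that a version space needs. No larger saving holds for all generators. As claims involve more quantities, the saving $1/(s+1)$ tends to zero.

### 4.4 Related Work

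**Post-selection inference.** Berk et al. (2013, Theorem 6.3) obtain the sharp constant $\sqrt{1-e^{-2\kappa}}$ for a *fixed* unstructured family of $e^{\kappa d}$ contrasts. They also ask for methods tailored to a given selection procedure. Our $\gamma(\kappa)$ is the counterpart for a family chosen from the data by a known rule. Conditional methods (Fithian et al., 2014; Lee et al., 2016) use the rule, but can have infinite expected length (Kivaranovic and Leeb, 2021). Locally simultaneous inference (Zrnic and Fithian, 2024) reverts to the simultaneous correction in the worst case.

**Adaptive data analysis.** The attacks of Steinke and Ullman (2015) use an analyst who knows the distribution. Elder (2016) removes that knowledge, and uses codes to leave a posterior split between distant states. Gastpar et al. (2024) use nearly orthogonal classes to show that the error of a known learner can be impossible to estimate. Our use of codes follows their idea.

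**Sequential inference.** Adaptively chosen covariates can inflate the error of one fixed coordinate by a factor of at least order $\sqrt d$ (Lattimore, 2023; Khamaru et al., 2025). Our Gaussian lower bounds use i.i.d. data. Shihab and Habib (2026) give lower bounds for covering all of a fixed set of coordinates over time.

**Techniques.** The passage from priors to worst-case states is due to Wald (1950). We implement it with the sequence form of von Stengel (1996) and the multiplicative weights of Freund and Schapire (1999). Appendix A uses the local-entropy method of Le Cam (1973) and Birgé (1983). Appendix D adapts the covering argument of El Gamal and van der Meulen (1981).

## 5 Conclusion and limitation

In the models studied here, anytime-valid certification from the existing record pays for the whole state space, even when the generator is known. For Gaussian streams, the version space exceeds the optimal number of experiments by exactly the factor $(s+1)/s$, under the conditions of Corollary 1 with $\log k=o(d)$.

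The hard generators are worst-case constructions with very large descriptions, and a particular language model may be much easier to handle. The lower bounds do not apply to a verifier that may wait for fresh data. Theorems 1, 2 and 4 rely on monitoring over time. The exact constants are asymptotic and concern nonadaptive Gaussian measurements. We give no efficient verifier and report no experiments.

# Supplements

## A Proof of Theorem 2

Identify states with their densities, which take values in $[1/L,L]$. Put $\epsilon_0=32r+N^{-1/2}$ and $a=133L$.

**Local entropy.** Let $\epsilon\ge\epsilon_0$, and let $S$ be an $\epsilon$-separated set of states within distance $4\epsilon$ of some $g$. We claim that $\log|S|\le aN\epsilon^2$.

By pigeonholing, some $S'\subseteq S$ with $|S'|\ge|S|/32$ has all its values $\|f-g\|^2$ in an interval of length $\epsilon^2/2$. Put $q_f=(f-g)/(4\epsilon)$, so that $\|q_f\|\le1$. For distinct $f,f'\in S'$,
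$$\langle q_f,f-f'\rangle=\frac{\|f-g\|^2-\|f'-g\|^2+\|f-f'\|^2}{8\epsilon}\ge\frac\epsilon{16}>2r.$$
A correct interval of half-width $r$ for $q_f$ therefore decides the hypothesis $\{f\}$ within $S'$.

Apply Theorem 1 to $S'$ and its singletons. It shows that the minimax error of identifying a state of $S'$ from $N$ rounds is at most $1/2$. Also $\mathrm{KL}(f\,\|\,f')\le L\|f-f'\|^2\le64L\epsilon^2$. Fano's inequality gives $\log|S'|\le2(64LN\epsilon^2+\log2)$. Since $N\epsilon^2\ge1$ and $\log128<5$, the claim follows.

**Estimation.** Let $\mathcal N$ be a maximal $\epsilon_0$-separated set of states. The claim bounds the number of points of $\mathcal N$ in a ball of radius $4\epsilon_0$. It also shows that the states in a ball of radius $4^j\epsilon_0$ are covered by at most $\exp(aN16^{j-1}\epsilon_0^2)$ balls of radius $4^{j-1}\epsilon_0$. By induction, a ball of radius $4^j\epsilon_0$ contains at most $\exp(aN16^j\epsilon_0^2)$ points of $\mathcal N$.

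Let $P_n$ be the empirical law of $n$ rounds, and let $\hat f$ maximize $2P_nf-\|f\|^2$ over $\mathcal N$. Choose $f_0\in\mathcal N$ within $\epsilon_0$ of $f_\theta$, and suppose $\Delta=\|f-f_0\|\ge4\epsilon_0$. The criterion at $f$ minus the criterion at $f_0$ has mean
$$\|f_0-f_\theta\|^2-\|f-f_\theta\|^2\le-\Delta^2/2.$$
So $\hat f=f$ requires $(P_n-P_\theta)(f-f_0)\ge\Delta^2/4$. The centered summands are bounded by $2L$ and have variance at most $L\Delta^2$. Bernstein's inequality bounds this probability by $\exp(-n\Delta^2/(38L))$.

Take $n\ge608L(a+1)N$, and sum over the shells $4^{j-1}\epsilon_0\le\Delta<4^j\epsilon_0$ for $j\ge2$. The total is at most $\sum_{j\ge2}e^{-16^j}<0.01$. Outside this event, $\|\hat f-f_\theta\|\le5\epsilon_0$. ∎

## B Proof of Theorem 3

### B.1 Average validity

Draw $\theta^\star$ from a finitely supported prior and run Algorithm 1 with that prior. Fix a round $t$ and drop it from the subscripts. Put $\Delta=R\sqrt{2(1+c)}$.

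**Kept points are covered.** Suppose two kept points satisfy $|U\vartheta_1-U\vartheta_2|>\Delta+1$. The points counted in condition (b) for $\vartheta_2$ have mass greater than $\eta$, and all are farther than $\Delta$ from $\vartheta_1$. This contradicts condition (a) for $\vartheta_1$.

The kept images thus have diameter at most $\Delta+1$. By Jung's theorem, they lie within $R\sqrt{s(1+c)/(s+1)}+1$ of $z$. The center $z$ lies in their convex hull, so $|z-Ux|\le R$ and step 4 is possible. The answer is therefore correct whenever $\vartheta^\star=\sqrt t\,\theta^\star$ is kept.

**The truth is kept.** There are three ways to lose it.

1. It lies outside the ball of radius $R$. By (1), this has probability at most $\alpha$.
2. It lies in the ball and violates (a). This event does not depend on the proposal. With $h$ from Proposition 1, Markov's inequality bounds its probability by
$$\mathbb P(h(x)>1/\alpha)+\frac{(1-c^2)^{d/2}}{\alpha\eta}\le2\alpha .$$
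3. It lies in the ball and violates (b) for some proposal $U$. Cover the image of the ball by $(1+4R)^s$ sets of diameter $1$. Any such set containing the image of a violator has a preimage of $\pi$-mass at most $\eta$. So the violators have total mass at most $\alpha/k$. The proposals are functions of the record and the seed, so conditioning on them leaves the posterior unchanged. Summing over the proposals gives probability at most $\alpha$.

The average probability of ever erring is at most $\sum_t4\alpha_t=\delta$.

### B.2 Validity at every state

Fix the generator, and number the proposal slots $1,2,\dots$, with $k$ slots per round. Encode each answer by its point in the finite net of step 4. Answers in silent slots are ignored. We work on the probability space of the stream and the seed under $\theta=0$.

For an answer string $a=(a_1,\dots,a_m)$, let $\mathcal G_a$ be the $\sigma$-field generated by the record available at slot $m$ and the first $m$ proposals that would be made if the answers followed $a$. It does not depend on $a_m$. A *plan* is a family of nonnegative $\rho_a\in L^2(\mathcal G_a)$ with
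$$\rho_\varnothing=1,\qquad\sum_g\rho_{ag}=\rho_a .$$

A verifier gives a plan by multiplying its conditional answer probabilities along $a$. Conversely, a plan gives the verifier that answers $g$ after $a$ with probability $\rho_{ag}/\rho_a$. Null sets do not matter, because all states give equivalent laws to a finite record.

The plans form a convex set. Since $0\le\rho_a\le1$ and the constraints are weakly closed, this set is compact in the product of the weak $L^2$ topologies. Let $F_{a,\theta}$ be the event that the string $a$ contains an answer excluding $\theta$. The probability of an error within $m$ slots is
$$e_{\theta,m}(\rho)=\sum_{|a|=m}\mathbb E_\theta\big[\rho_a\mathbf 1_{F_{a,\theta}}\big].$$
This is linear and continuous in $\rho$, because finite-horizon likelihood ratios lie in $L^2$.

Fix $m$ and a finite set $S\subset\mathbb R^d$. The attainable vectors $(e_{\theta,m})_{\theta\in S}$ form a compact convex set. If it missed $(-\infty,\delta]^S$, strict separation would give a prior on $S$ under which every plan has average error above $\delta$. This contradicts B.1.

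Since $e_{\theta,m}$ increases with $m$, the closed sets $\{\rho:e_{\theta,m}(\rho)\le\delta\}$ have the finite intersection property. By compactness, one plan lies in all of them. Its verifier is $\delta$-valid. ∎

### B.3 Implementation by simulation

Suppose that $\Theta\subset\mathbb R^d$ is finite, $|\Theta|\ge2$, and the horizon is finite. Put $J=\lceil\delta^{-1}\log|\Theta|\rceil$ and let $\mu_1$ be uniform.

For $j=1,\dots,J$, simulate one run at each $\theta$, using Algorithm 1 with prior $\mu_j$. Let $\ell_j(\theta)\in\{0,1\}$ indicate an error, and set $\mu_{j+1}\propto\mu_j2^{\ell_j}$. On the real data, use $\mu_j$ for a uniformly random $j\le J$.

Comparing the weight of $\theta$ with the total weight gives
$$\log2\sum_j\ell_j(\theta)\le\log|\Theta|+\sum_j\langle\mu_j,\ell_j\rangle .$$
By B.1, each term of the last sum has expectation at most $\delta$. The error at every state, averaged over the simulations, is therefore at most $2\delta/\log2<3\delta$.

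## C Proof of Theorem 4

Put $N=d^8$, $t_0=\varepsilon N$ and $\nu=N(0,I_d/t_0)$. Let $\Lambda_t(y)$ be the likelihood of $\mathcal D_t$ at $y$, divided by its $\nu$-average. Equivalently, $\Lambda_t$ is the density of the $\nu$-posterior with respect to $\nu$. Set
$$b=\big\lceil(1+3N/(2t_0))^{d/2}\big\rceil,\qquad n=d^4b,$$
and draw codewords $y_1,\dots,y_n$ independently from $\nu$.

**The generator.** At a round $t\in(N,2N]$, call $y_i$ *active* if $\Lambda_t(y_i)\ge b$. Call two codewords *far* if their distance exceeds $(1-\varepsilon)\sqrt{2d/t}$.

If there are $s+1$ unused, active, pairwise far codewords, take the first such group and mark it used. Propose a matrix $U$ whose row space contains their differences. Otherwise stay silent.

We use two laws. Under $\mathbb Q$, the state is drawn from $\nu$ independently of the codewords, as in the theorem. Under $\mathbb P$, the state is $y_I$ for a uniform index $I$. For any event $E$ determined by the codewords and the first $t$ rounds,
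$$\mathbb P(I=i,\ E)=n^{-1}\,\mathbb E_{\mathbb Q}[\Lambda_t(y_i)\mathbf 1_E].\tag{3}$$

### C.1 There are few short answers

Fix any codewords and any $\delta$-valid verifier. The matrix $U$ preserves distances within its group, so by (2) a short answer excludes a member of the group.

Let $E_{i,t}$ be the event that $y_i$ is used at round $t$ and excluded by the answer. These events are disjoint in $t$. Validity at the state $y_i$ gives
$$\delta\ge\sum_t\mathbb P_{y_i}(E_{i,t})=\sum_t\mathbb E_{\mathbb Q}[\Lambda_t(y_i)\mathbf 1_{E_{i,t}}]\ge b\sum_t\mathbb Q(E_{i,t}).$$
Summing over $i$,
$$\mathbb E_{\mathbb Q}[\#\text{short answers}]\le\delta n/b=\delta d^4.\tag{4}$$

### C.2 There are many proposals

Let the codewords be random again. Divide $(N,2N]$ into $d^3$ blocks of $d^5$ rounds, and put $\zeta=d^{-1/4}$. Each of the following three events has $\mathbb P$-probability $1-o(1)$.

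**(i) The truth crosses the threshold slowly.** That is, $\Lambda_N(\theta^\star)<b$, $\Lambda_{2N}(\theta^\star)>3b$, and $\log\Lambda_t(\theta^\star)$ varies by at most $\zeta$ over each block together with its preceding round.

To see this, put $Y_t=\sum_{u\le t}(X_u-\theta^\star)-t_0\theta^\star$, which has law $N(0,(t+t_0)I_d)$. Then
$$\log\Lambda_t(\theta^\star)=\frac d2\log\Big(1+\frac t{t_0}\Big)+\frac{t_0|\theta^\star|^2}2-\frac{|Y_t|^2}{2(t+t_0)}.$$
The last two terms are each half a $\chi^2_d$ variable, so their difference is $O_{\mathbb P}(\sqrt d)$. At $t=N$ the first term is below $\log b$ by an amount of order $d$, and at $t=2N$ it is above by such an amount. This proves the endpoint bounds.

By Lévy's maximal inequality and (1), with probability $1-o(1)$ we have $|Y_t|=O(\sqrt{dN})$ throughout, and the increments of $Y$ within every block are $O(d^3)$. The variation within a block is then $O(d^3\sqrt{dN}/N+d^6/N)=O(d^{-1/2})$, which is less than $\zeta$.

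**(ii) Fewer than $d^5$ codewords are ever active.** Under $\mathbb P$, the record has the $\nu$-mixture law, and the codewords other than $y_I$ are independent of it and of $\theta^\star$. For each of them, $\Lambda_t(y_i)$ is a martingale of mean one. By Ville's inequality, the expected number of codewords ever active is at most $1+d^4$. Markov's inequality completes the argument.

**(iii) In every round, all active codewords are pairwise far.** Two conditionally independent draws from the $\nu$-posterior differ by $N(0,2I_d/(t+t_0))$. Since $(1-\varepsilon)^2(1+t_0/t)\le1-\varepsilon$, (1) shows that they fail to be far with probability at most $e^{-\varepsilon^2d/4}$.

Given the record, $\theta^\star$ is a posterior draw. For any other codeword, use $\mathbf 1\{y_i\text{ active}\}\le\Lambda_t(y_i)/b$, and recall that $\Lambda_t\nu$ is the posterior. The expected number of violating pairs over all rounds is thus at most $N(d^4+d^8)e^{-\varepsilon^2d/4}=o(1)$.

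**The truth is used.** Work on these three events, and consider the block in which $\Lambda_t(\theta^\star)$ first reaches $e^\zeta b$. The truth is active throughout this block, and $\Lambda_t(\theta^\star)\le e^{2\zeta}b$ from round $N$ to the end of the block. By (ii), the block contains a silent round. By (iii), at most $s$ unused codewords are active in a silent round.

For each block $g$, let $J_g$ be the set of indices that, at its first silent round, are unused and have $b\le\Lambda_t\le e^{2\zeta}b$. Put $J_g=\varnothing$ if there is no such round or if this set has more than $s$ elements. By (3),
$$\sum_g\mathbb P(I\in J_g)\le d^3\,s\,e^{2\zeta}b/n=o(1).$$
Hence, with probability $1-o(1)$, the truth is used at a round where $\Lambda_t(\theta^\star)\le e^{2\zeta}b$. By (3) again, this probability is at most $e^{2\zeta}d^{-4}\,\mathbb E_{\mathbb Q}[\#\text{used codewords}]$. Each proposal uses $s+1$ codewords, so
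$$\mathbb E_{\mathbb Q}[\#\text{proposals}]\ge(1-o(1))\frac{d^4}{s+1}.$$

This quantity does not involve the verifier. Fix codewords for which the bound holds. The generator is then deterministic, and (4) completes the proof. ∎

## D Proof of Theorem 5

By rescaling and sufficiency of the sample mean, we may take $t=1$. Let $\nu=N(0,vI_d)$ and $\beta=v/(1+v)$. Under this prior, the posterior given $X$ is $N(\beta X,\beta I_d)$.

### D.1 Many proposals

Put $r=(1-\varepsilon)\gamma(\kappa)\sqrt d$. Choose constants $v>0$, $c\in(0,1)$ and $\eta>0$ such that, with $I_c=-\frac12\log(1-c^2)$,
$$I_c+7\eta<\kappa,\qquad\sqrt{\beta(1+c)/2}>(1-\varepsilon)\gamma(\kappa).$$
This is possible by taking $v$ large and $c$ just below $\sqrt{1-e^{-2\kappa}}$. Put $I_0=\frac12\log(1+v)$.

Let $X\sim N(0,(1+v)I_d)$. Given $X$, let $Y,Y'$ be jointly Gaussian, each with the posterior law, and with cross-covariance $-c\beta I_d$. Let $f(x,y)$ and $w(x,y,y')$ be the densities of $(X,Y)$ and $(X,Y,Y')$ with respect to the products of their marginals.

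Let $\mathcal T$ be the set of triples $(x,y,y')$ such that

- $|y-y'|>2r$;
- $\log f(x,y)$ and $\log f(x,y')$ are within $\eta d$ of $I_0d$;
- $\log w(x,y,y')$ is within $\eta d$ of $(2I_0+I_c)d$.

This set is symmetric in $y,y'$. Since $|Y-Y'|^2/d\to2\beta(1+c)$, the law of large numbers gives $(X,Y,Y')\in\mathcal T$ with probability $1-o(1)$.

**The generator.** Draw $n=\lceil e^{(I_0+I_c+3\eta)d}\rceil$ codewords independently from $\nu$. Join $i$ and $j$ by an edge when $(X,y_i,y_j)\in\mathcal T$. If there are at most $e^{\kappa d}$ edges, propose the direction of $y_i-y_j$ for each edge. Otherwise stay silent.

Define $\mathbb P$ and $\mathbb Q$ as in Appendix C, and write $f_i=f(X,y_i)$. Identity (3) holds with $f_i$ in place of $\Lambda_t(y_i)$. The product measure of $\mathcal T$ is at most $e^{-(2I_0+I_c-\eta)d}$. Counting the edges at the true index separately, the expected number of edges under $\mathbb P$ is at most
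$$\big(n^2+ne^{(I_0+\eta)d}\big)e^{-(2I_0+I_c-\eta)d}=O\big(e^{(I_c+7\eta)d}\big).$$
So there are too many edges only with $\mathbb P$-probability $o(1)$.

**The error.** An interval of half-width $r$ excludes an endpoint of its edge. The excluded indices thus form a vertex cover. For fixed codewords, the error of any verifier, averaged over the $n$ states, is therefore at least
$$\Psi=\frac1n\,\mathbb E_X\Big[\mathbf 1\{\#\text{edges}\le e^{\kappa d}\}\min_{\text{covers }C}\sum_{i\in C}f_i\Big].$$

Define
$$W_{ij}=\frac{(w\mathbf 1_{\mathcal T})(X,y_i,y_j)}{n-1},\qquad W_i=\sum_{j\ne i}W_{ij}.$$
Under $\mathbb Q$ and given $(X,y_i)$, the ratio $W_i/f_i$ is an average of $n-1$ independent nonnegative variables. Each has mean at most $1$ and is bounded by $e^{(I_0+I_c+2\eta)d}$. The variance of the average is thus $O(e^{-\eta d})$. Since $\mathbb E_{\mathbb Q}f_i=1$, it follows that $\mathbb E_{\mathbb Q}(W_i-f_i)_+=o(1)$.

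Every cover $C$ satisfies
$$\sum_{i\in C}f_i\ge\sum_{i<j}W_{ij}-\sum_i(W_i-f_i)_+ ,$$
and $n^{-1}\mathbb E_{\mathbb Q}\sum_{i<j}W_{ij}=\frac12-o(1)$. By (3), the indicator in $\Psi$ costs at most $\mathbb P(\#\text{edges}>e^{\kappa d})=o(1)$. Hence $\mathbb E\Psi\ge\frac12-o(1)$, and some fixed choice of codewords attains this bound.

### D.2 An unknown generator

Choose $v$ so that $\sqrt\beta>1-\varepsilon$. For $y\in\mathbb R^d$, let $G_y$ be the generator that proposes a uniformly random $U$ whose row space contains $y-\beta X$.

Draw $\theta\sim\nu$, and run $G_\theta$ at the state $\theta$. The vector $\xi=\theta-\beta X$ has law $N(0,\beta I_d)$ and is independent of $X$. The law of $U$ is the same for $\xi$ and $-\xi$. So $\xi$ remains symmetric given $(X,U)$, which is all that the verifier sees.

Since $|U\xi|=|\xi|$, a ball of radius less than $|\xi|$ contains at most one of the two points $\beta UX\pm U\xi$. The average error is therefore at least
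$$\tfrac12\,\mathbb P\big(|\xi|>(1-\varepsilon)\sqrt d\big)=\tfrac12-o(1).$$
Some pair $(\theta,G_\theta)$ has error at least this average. ∎
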